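\documentclass[11pt]{article}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\QS}{\Q^{\textup{\textsf{Sel}}}}
\newcommand{\QO}{\Q^{\textup{\textsf{Sel}}-o}}
\newcommand{\DDID}{\textup{\textsf{DDID}}}
\newcommand{\PART}{\textup{\textsf{Partition}}}
\newcommand{\pp}[1]{\left[#1\right]^{+}}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Among enumerable problems, robust information discovery\\ is easy only near 1-selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
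In robust optimization with decision-dependent information discovery (DDID), some cost coefficients are queried before a solution is chosen against budget uncertainty. Chen, German, Omer and Poss recently showed that DDID is easy for 1-selection and NP-complete for 2-selection, although the solutions of both problems can be enumerated in polynomial time. We ask which enumerable nominal problems are easy, and we answer for every class of such problems that is closed under requiring, forbidding and forgetting items. On the positive side, DDID reduces to linear optimization over the query set when only a bounded number of solutions have more than one item. Under a cardinality constraint on the queries, it is also polynomial when all these solutions are pairs with a common item, although it becomes NP-complete if that item cannot be queried. On the negative side, every remaining class is NP-complete under a cardinality constraint. For instance, DDID is NP-complete for the spanning trees of a cycle.

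\medskip
\noindent\textbf{Keywords:} robust optimization, DDID, budget uncertainty, complexity classification, traces of set systems
\end{abstract}

\section{Introduction}

Budget uncertainty is popular in combinatorial optimization because it preserves tractability: the min-max counterpart of an easy problem is easy~\cite{BS}. Decision-dependent information discovery, introduced in~\cite{VGY}, lets the decision maker observe some of the uncertain costs before choosing a solution. Exact algorithms for this model have been developed in~\cite{PGDT,OPR}, but much less is known about the nominal problems for which it remains tractable.

Let $\Y$ and $\Q$ be non-empty families of subsets of $[n]$, which hold the feasible solutions and the allowed queries. We are given rational nominal costs $c$ of arbitrary signs, deviations $d>0$, a budget $\Gamma>0$ and a threshold $z$. With $\Xi_\Gamma=\{\xi \mid 0\le \xi\le d,\ \sum_i \xi_i/d_i\le\Gamma\}$, the value of a query $Q$ is
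\[
\Phi(Q):=\max_{\mu\in\Xi_\Gamma}\ \min_{Y\in\Y}\ \max_{\substack{\xi\in\Xi_\Gamma\\ \xi_i=\mu_i\ \forall i\in Q}}\ \sum_{i\in Y}(c_i+\xi_i).
\]
Problem \DDID\ asks whether $\Phi(Q)\le z$ for some $Q\in\Q$. We call $\Q$ \emph{easy-to-optimize} if linear functions can be optimized over it in polynomial time. The basic example is $\QS:=\{Q\subseteq[n]\mid |Q|=q\}$, where $q$ is part of the input.

Our starting point is the work of Chen, German, Omer and Poss~\cite{CGOP}. They prove that \DDID\ is polynomial for every easy-to-optimize $\Q$ when $\Y$ consists of all singletons, and NP-complete for $\QS$ when $\Y$ consists of all pairs. They also solve $p$-selection with equal deviations. Their first two results concern nominal problems that are solved by listing the solutions. What separates them must therefore be the way these solutions overlap, and this raises the question studied here: \emph{for which families $\Y$ of polynomial size is \DDID\ easy?}

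We answer it for all classes of such families that are closed under requiring an item, forbidding an item, and forgetting an item. The assumption is natural, since the costs can simulate these three operations. Let $\beta(\Y)$ be the number of solutions with at least two items, and call $\Y$ a \emph{star} if all these solutions are pairs containing a common item. Theorem~\ref{thm:main} shows that exactly three situations arise.
\begin{center}
\begin{tabular}{l|c|c}
 & $\QS$ & easy-to-optimize $\Q$\\ \hline
$\beta$ is bounded & polynomial & always polynomial\\
$\beta$ is unbounded, but only on stars & polynomial & NP-complete for some $\Q$\\
$\beta$ is unbounded on non-stars & NP-complete & NP-complete for some $\Q$
\end{tabular}
\end{center}
The results of~\cite{CGOP} on 1-selection and 2-selection belong to the first and the last row. Both of our algorithms are needed for the classification, and so are four reductions. The latter show that hardness already occurs for disjoint pairs, for nested solutions, and for the problem of discarding a single item.

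Several ingredients come from earlier work. From~\cite{CGOP} we take the reformulation through the budget that the adversary needs, and the idea of encoding a partition as the vanishing of a slope. Our first algorithm enumerates dual breakpoints, in the manner of~\cite{BS,OPR}. The classification is in the spirit of Schaefer's theorem~\cite{Sch} and rests on theorems of Balogh and Bollob\'as~\cite{BB} and of Higman~\cite{Hig}. Other complexity studies address discovery in selection problems with a discrete budget~\cite{CGP}, two-stage selection~\cite{GHW}, or general robust linear and integer programs~\cite{PKGH}. We know of no earlier classification of \DDID\ by its nominal problem.

Section~\ref{sec:prelim} reformulates \DDID\ and defines the classes under study. Sections~\ref{sec:few} and~\ref{sec:stars} give the two algorithms, and Section~\ref{sec:hard} gives the reductions. Section~\ref{sec:class} proves that these cases cover every class.

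\section{Reformulation and minors}\label{sec:prelim}

The family $\Y$ is given as a list. We write $v(S)=\sum_{i\in S}v_i$ and $\pp{x}=\max(x,0)$.

Fix $Q$. A \emph{scenario} is a pair $(t,g)$ with $t\in[0,1]^Q$ and $g\ge0$. Here $t_i=\mu_i/d_i$, and $g$ is the budget kept for the unqueried items. The \emph{expense} of the scenario is $g+t(Q)$, and the cost of a set $Y$ is
\[
\cost(Y):=c(Y)+\sum_{i\in Y\cap Q}d_it_i+\max\Big\{\sum_{j\in Y\setminus Q}d_j\tau_j \ \Big|\ \tau\in[0,1]^{Y\setminus Q},\ \tau(Y\setminus Q)\le g\Big\}.
\]
Costs are non-decreasing in $g$, so $\Phi(Q)$ is the maximum of $\min_{Y\in\Y}\cost(Y)$ over the scenarios of expense at most $\Gamma$. All solutions cost at least $z$ if and only if there are vectors $\tau^Y\in[0,1]^{Y\setminus Q}$ with
\begin{equation}\label{eq:sys}
c(Y)+\sum_{i\in Y\cap Q}d_it_i+\sum_{j\in Y\setminus Q}d_j\tau^Y_j\ge z,\qquad \tau^Y(Y\setminus Q)\le g,\qquad\forall Y\in\Y.
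\end{equation}
Following~\cite{CGOP}, let $\gamma_Q(z)$ be the least expense of such a scenario. Then $\Phi(Q)<z$ if and only if $\gamma_Q(z)>\Gamma$. The value $\gamma_Q(z)$ is finite exactly when $z\le U:=\min_{Y\in\Y}(c(Y)+d(Y))$.

By~\eqref{eq:sys}, $\Phi(Q)$ is the value of a linear program of polynomial size. Thus \DDID\ is in NP whenever membership in $\Q$ can be tested in polynomial time. Moreover, one can compute $\zeta>0$, of polynomial encoding length, such that no value $\Phi(Q)$ lies in $(z,z+\zeta]$. Replacing $z$ by $z+\zeta$ gives the following, as in~\cite[Remark~1]{CGOP}.

\begin{observation}\label{obs:gamma}
To solve \DDID, it suffices to compute $\max_{Q\in\Q}\gamma_Q(z)$ for a given $z\le U$.
\end{observation}

\emph{Requiring} an item keeps only the members of $\Y$ that contain it, and \emph{forbidding} it keeps only those that do not. Both are allowed when the result is non-empty. \emph{Forgetting} an item removes it from the ground set and from every member. A class $\C$ of families is \emph{minor-closed} if it is closed under these operations and under renaming items. It is \emph{sparse} if its families on $n$ items have at most $p(n)$ members, for some polynomial $p$. The \emph{face} of $\Y$ exposed by $w\in\mathbb Z^n$ consists of the members minimizing $w(Y)$. Requiring and forbidding are special cases of passing to a face.

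\begin{lemma}\label{lem:lift}
An instance on a face of $\Y$, given with its vector $w$, can be turned in polynomial time into an equivalent instance on $\Y$ with the same $\Q$. For $\QS$, the same holds for an instance on a family obtained from $\Y$ by forgetting items.
\end{lemma}
\begin{proof}
For a face, take $M>\sum_i(|c_i|+d_i)$, add $Mw$ to $c$, and add $M\min_{Y\in\Y}w(Y)$ to $z$. In every scenario, the cheapest solution then lies in the face.

If a set $F$ is forgotten, give its items nominal cost $0$ and deviation $\zeta/n$. Writing $\Phi'$ for the objective of the smaller instance, we have $\Phi'(Q\setminus F)\le\Phi(Q)\le\Phi'(Q\setminus F)+\zeta$. Additional queries never increase $\Phi'$, so the optimal value grows by an amount in $[0,\zeta]$. We use the threshold $z+\zeta$.
\end{proof}

\section{Few solutions with several items}\label{sec:few}

We show that the dual of the program defining $\gamma_Q(z)$ can be searched in dimension $2\beta(\Y)+2$, on a finite set of points that does not depend on $Q$. Let $z\le U$. Dualizing the two groups of constraints in~\eqref{eq:sys} with multipliers $\lambda_Y$ and $\nu_Y$ gives
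\begin{equation}\label{eq:dual}
\gamma_Q(z)=\max_{\substack{\lambda,\nu\ge0\\ \sum_Y\nu_Y\le1}}\ \sum_{Y\in\Y}\Big(\lambda_Y(z-c(Y))-\sum_{j\in Y\setminus Q}\pp{d_j\lambda_Y-\nu_Y}\Big)-\sum_{i\in Q}\Big[d_i\sum_{Y\ni i}\lambda_Y-1\Big]^+ .
\end{equation}
Let $f_i:=\pp{z-c_i}/d_i$ if $\{i\}\in\Y$, and $f_i:=0$ otherwise. If $\{i\}\in\Y$, then $z-c_i\le d_i$, so that for every real $r$,
\begin{equation}\label{eq:single}
\max_{x\ge0}\ \big(x(z-c_i)-\pp{d_ix-r}\big)=f_i\pp{r}-\pp{-r}.
\end{equation}
For $W\in\Y$, let $\Y_W$ consist of $W$ and the members with at least two items. Let $\Delta_W$ be the set of non-negative $(\lambda,\nu)$ indexed by $\Y_W$ with $\sum_Y\nu_Y\le1$. On $\Delta_W$, define $r_i(\lambda):=1-d_i\sum_{Y\in\Y_W:\,i\in Y}\lambda_Y$ and
\[
\Psi^W_Q(\lambda,\nu):=\sum_{Y\in\Y_W}\Big(\lambda_Y(z-c(Y))-\sum_{j\in Y\setminus Q}\pp{d_j\lambda_Y-\nu_Y}\Big)+\sum_{i\in Q}\Big(f_i\pp{r_i(\lambda)}-\pp{-r_i(\lambda)}\Big).
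\]

\begin{lemma}\label{lem:psi}
For every $Q$, we have $\gamma_Q(z)=\max_{W\in\Y}\max_{\Delta_W}\Psi^W_Q$.
\end{lemma}
\begin{proof}
Take a point of $\Delta_W$ and extend it by zeros. For each $i\in Q$ with $\{i\}\in\Y$, add to $\lambda_{\{i\}}$ a maximizer of~\eqref{eq:single} for $r=r_i(\lambda)$. The result is feasible for~\eqref{eq:dual} and has value $\Psi_Q^W(\lambda,\nu)$. Hence $\Psi^W_Q\le\gamma_Q(z)$ on $\Delta_W$.

Conversely, take an optimal solution of~\eqref{eq:dual}. If $\emptyset\in\Y$, then $z\le0$ and we may set $\lambda_\emptyset=\nu_\emptyset=0$. By~\eqref{eq:single}, a singleton $\{j\}\in\Y$ with $j\notin Q$ contributes $f_j\nu_{\{j\}}$ when $\lambda_{\{j\}}$ is chosen optimally. We may thus move the total $\nu$-weight of these singletons to one of them, $W$, with largest $f_j$, and set the multipliers of the others to zero. If there is no such singleton, $W$ is arbitrary. Outside $\Y_W$, only queried singletons now have non-zero multipliers. By~\eqref{eq:single}, the objective value is at most $\Psi^W_Q$ at the restriction of the solution to $\Y_W$.
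\end{proof}

\begin{theorem}\label{thm:few}
\DDID\ can be solved by optimizing $n^{O(\beta(\Y)+1)}$ linear functions over $\Q$, with polynomial additional work for each of them.
\end{theorem}
\begin{proof}
There are at most $\beta(\Y)+n+1$ choices of $W$. Fix one and cut $\Delta_W$ by the hyperplanes $d_i\lambda_Y=\nu_Y$ and $r_i(\lambda)=0$, for $i\in[n]$ and $Y\in\Y_W$. The cells are pointed polyhedra. On each of them, $\Psi^W_Q$ is affine and bounded above by $\gamma_Q(z)$, so its maximum is attained at a vertex.

The vertices do not depend on $Q$. The dimension is at most $2\beta(\Y)+2$, and there are $O((\beta(\Y)+1)n)$ hyperplanes, including those that bound $\Delta_W$. All vertices are therefore found by solving $n^{O(\beta(\Y)+1)}$ linear systems. At a fixed vertex, $\Psi^W_Q$ is an affine function of the incidence vector of $Q$, which we maximize over $\Q$. Lemma~\ref{lem:psi} and Observation~\ref{obs:gamma} conclude the proof.
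\end{proof}

\section{\DDID\ on stars}\label{sec:stars}

Let $\Y$ be a star with center $o$, so that every member has at most one item in $N:=[n]\setminus\{o\}$. We take $\Q=\QS$ and $z\le U$. We assume $1\le q\le n-1$, as otherwise there is only one query.

For $i\in N$ and $x\ge0$, let $\varphi_i(x)$ be the least $y\ge0$ such that all members containing $i$ cost at least $z$ when $i$ costs $c_i+d_iy$ and $o$ costs $c_o+d_o\min(x,1)$. This function is convex, non-increasing and piecewise affine, with at most four pieces. Let $x_0$ be the least $x\ge0$ such that $\varphi_i(x)\le1$ for all $i\in N$ and, if $\{o\}\in\Y$, also $c_o+d_ox\ge z$. Since $z\le U$, we have $x_0\le1$. For the $q$-subsets $S$ of $N$, define
\[
G_S(x):=x+\sum_{i\in S}\varphi_i(x),\qquad G:=\max_SG_S,\qquad v:=\min_{x\ge x_0}G(x).
\]
In the definition of $v$, the set $S$ is chosen after $x$. The next lemma shows that querying the center achieves the same value.

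\begin{lemma}\label{lem:center}
The maximum of $\gamma_Q(z)$ over the sets $Q\in\QS$ containing $o$ is $v$.
\end{lemma}
\begin{proof}
Let $o\in Q$. All solutions cost at least $z$ if and only if $t_o\ge x_0$, $t_i\ge\varphi_i(t_o)$ for $i\in Q\cap N$, and $g\ge\varphi_j(t_o)$ for $j\notin Q$. As each $G_S$ increases on $[1,\infty)$,
\begin{equation}\label{eq:center}
\gamma_Q(z)=\min_{x\ge x_0}\ \max_{j\notin Q}\ G_{(Q\cap N)\cup\{j\}}(x)\le v .
\end{equation}
Let $x^*\ge x_0$ satisfy $G(x^*)=v$, and call $S$ \emph{tight} if $G_S(x^*)=v$. The tight sets are those made of $q$ largest values $\varphi_i(x^*)$. Any two are therefore joined by a sequence of tight sets in which each step exchanges one item.

Call a tight set \emph{left} if $G_S\ge v$ on $[x_0,x^*]$, and \emph{right} if $G_S\ge v$ on $[x^*,\infty)$. By convexity, each tight set is left or right. Some tight set is right, for otherwise $G<v$ just after $x^*$. Likewise some tight set is left, which is trivial if $x^*=x_0$. Along a sequence joining them, we find a left set and a right set with at least $q-1$ common items. Let $Q$ consist of $o$ and $q-1$ of these items. Both sets appear in the maximum in~\eqref{eq:center}, so $\gamma_Q(z)=v$.
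\end{proof}

\begin{theorem}\label{thm:star}
\DDID\ with $\QS$ can be solved in polynomial time when $\Y$ is a star.
\end{theorem}
\begin{proof}
Since $G(x)=x+\min_\alpha\{q\alpha+\sum_{i\in N}\pp{\varphi_i(x)-\alpha}\}$, a linear program computes $v$. By Lemma~\ref{lem:center}, it remains to treat the queries $Q\subseteq N$.

For $j\in N$, let $g_j$ be the least $g\ge x_0$ for which all members containing $j$ cost at least $z$ when no item is queried. Let $g_o:=x_0$. If $o\notin Q$, a scenario in which all solutions cost at least $z$ has $g\ge x_0$, because $o$ deviates by at most $d_o\min(g,1)$. These scenarios are thus described by $g\ge g_j$ for all $j\notin Q$ and $t_i\ge\varphi_i(g)$ for all $i\in Q$. Consequently,
\[
\gamma_Q(z)=\max_{j\notin Q}\ \min_{g\ge g_j}G_Q(g).
\]
For each $j\in[n]$ with $|N\setminus\{j\}|\ge q$, let $S$ range over the $q$-subsets of $N\setminus\{j\}$ and put
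\[
v_j:=\max_S\min_{g\ge g_j}G_S(g),\qquad G^j:=\max_SG_S .
\]
We need the largest of $v$ and the $v_j$. Sorting the items by $\varphi_i(g_j)$, with ties broken by right derivatives, yields $G^j(g_j)$ and the right derivative of $G^j$ at $g_j$.

If this derivative is non-negative, some $G_S$ attains $G^j(g_j)$ and is non-decreasing on $[g_j,\infty)$. Then $v_j=G^j(g_j)$. If it is negative, the convex function $G^j$ decreases on $[x_0,g_j]$, so
\[
v_j\le\min_{g\ge g_j}G^j(g)=\min_{g\ge x_0}G^j(g)\le v,
\]
and $j$ can be ignored. We conclude by Observation~\ref{obs:gamma}.
\end{proof}

\section{Hardness of \DDID}\label{sec:hard}

\subsection{A balancing lemma}

We reduce from the equal-cardinality version of \PART, which is NP-complete~\cite[SP12]{GJ}. Given positive integers $h_1,\dots,h_{2k}$ of sum $2H$, it asks for $I\subseteq[2k]$ with $|I|=k$ and $h(I)=H$. We assume $k\ge20$ and normalize as in~\cite{CGOP}:
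\[
\Omega:=(2k+1)H,\qquad s_i:=\frac{h_i+2H}{\Omega},\qquad\text{so that}\quad \frac{2}{2k+1}\le s_i\le\frac4{2k+1}<\frac1{10}.
\]
The equation $s(I)=1$ reads $h(I)=(2k-2|I|+1)H$. It thus holds exactly for the solutions of \PART, and every other $I$ has $|s(I)-1|\ge1/\Omega$. Set
\[
\Gamma_0:=\frac12+\frac k4,\qquad \epsilon:=\frac1{20(k+2)\Omega},\qquad \ell_i(y,x):=y-\frac14+s_i\Big(x-\frac12\Big).
\]

\begin{lemma}\label{lem:bal}
\textup{(a)} If $s(I)=1$, then $\sum_{i\in I}\ell_i(t_i,x)=x+t(I)-\Gamma_0$ for all $t$ and $x$.

\textup{(b)} In a no-instance, for every $I$ with $|I|\le k$ there are $x\in\{\frac9{20},\frac{11}{20}\}$ and $t\in[0,1]^I$ such that $\ell_i(t_i,x)=\epsilon$ for all $i\in I$ and $x+t(I)\le\Gamma_0-\frac{k-|I|}4-2\epsilon$.
\end{lemma}
\begin{proof}
Part (a) follows from $|I|=k$. For (b), let $\eta=\pm\frac1{20}$ have the sign of $s(I)-1$. Take $x=\frac12+\eta$ and $t_i=\frac14-\eta s_i+\epsilon$. Then
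\[
x+t(I)=\frac12+\frac{|I|}4-\frac{|s(I)-1|}{20}+|I|\epsilon\le\frac12+\frac{|I|}4-(k+2)\epsilon+k\epsilon.\qedhere
\]
\end{proof}

\subsection{Polynomial reductions}

We say that \PART\ \emph{reduces to} a type of family if, given $h$ and a family of that type, one can compute in polynomial time data $c,d,\Gamma,q,z$ for which \DDID\ has the same answer as $h$. The query set is $\QS$ unless stated otherwise. Entries of $t$ that we do not specify are zero.

A family $\{Y_1,\dots,Y_m\}$ on items $a_1,b_1,\dots,a_m,b_m$ is \emph{triangular} if $\{a_i,b_i\}\subseteq Y_i\subseteq\{a_1,b_1,\dots,a_i,b_i\}$ for all $i$. Disjoint pairs and nested sets are the two extreme examples.

\begin{proposition}\label{prop:tri}
\PART\ reduces to triangular families with $2k$ members.
\end{proposition}
\begin{proof}
Let $R:=4k/\epsilon$, $q:=k$, $\Gamma:=\Gamma_0-\epsilon$, $z:=0$, and
\[
d_{a_i}=R^i,\qquad c_{a_i}=-R^i/4,\qquad d_{b_i}=s_iR^i,\qquad c_{b_i}=-s_iR^i/2 .
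\]
The realized cost of an item is at most its deviation in absolute value. Hence $\cost(Y_i)$ differs from the cost of the pair $\{a_i,b_i\}$ by at most $2\sum_{j<i}R^j\le R^i\epsilon/k$. If $a_i\in Q$ and $b_i\notin Q$, the pair costs at most $R^i\ell_i(t_{a_i},g)$, with equality when $g\le1$.

Suppose $s(I)=1$ and query $\{a_i\mid i\in I\}$. By Lemma~\ref{lem:bal}(a), every scenario of expense at most $\Gamma$ has $\ell_i(t_{a_i},g)\le-\epsilon/k$ for some $i\in I$. Then $\cost(Y_i)\le0$.

In a no-instance, let $|Q|=k$ and $I:=\{i\mid a_i\in Q,\ b_i\notin Q\}$. Take $g=x$ and $(t_{a_i})_{i\in I}$ from Lemma~\ref{lem:bal}(b). Set $t_{a_i}=\frac12$ for each fully queried pair. There are at most $(k-|I|)/2$ such pairs, so the expense is at most $\Gamma$. Pair $i$ costs $R^i\epsilon$ if $i\in I$, and at least $R^i(\frac9{20}-\frac14-\frac1{20})>R^i\epsilon$ otherwise. All solutions thus have positive cost, and $\Phi(Q)>0$.
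\end{proof}

Let $\QO:=\{Q\subseteq[n]\setminus\{o\}\mid|Q|=q\}$, where the item $o$ is part of the input. This query set is easy-to-optimize.

\begin{proposition}\label{prop:sun}
\PART\ reduces to the family $\{K\cup\{i\}\mid i\in[2k]\}$, where $K$ consists of two further items. The same holds for $K=\{o\}$ with the query set $\QO$.
\end{proposition}
\begin{proof}
Give the items of $K$ deviation $1$ and total nominal cost $-\frac12$. For $i\in[2k]$, let $d_i=1/s_i>10$ and $c_i=-d_i/4$. Set $q:=k$, $\Gamma:=\Gamma_0$ and $z:=0$.

If $s(I)=1$, query $I$. Then $\cost(K\cup\{i\})\le d_i\ell_i(t_i,g)$ for $i\in I$. By Lemma~\ref{lem:bal}(a), one of these costs is non-positive whenever the expense is at most $\Gamma$.

In a no-instance, let $I:=Q\cap[2k]$. If $K\not\subseteq Q$, take $g=x$ and $t$ from Lemma~\ref{lem:bal}(b). The set $K\cup\{i\}$ costs $d_i\epsilon$ for $i\in I$, and at least $-\frac12+d_i(\frac9{20}-\frac14)>0$ for $i\notin I$. If $K\subseteq Q$, then $|K|=2$ and $|I|=k-2$. Put $t=\frac12$ on one item of $K$, and $g=t_i=\frac14+\epsilon$ for $i\in I$. The expense is $\frac12+(k-1)(\frac14+\epsilon)\le\Gamma$, and every set $K\cup\{i\}$ costs $d_i\epsilon>0$.
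\end{proof}

The next reduction shows how a single additional solution defeats Theorem~\ref{thm:star}.

\begin{proposition}\label{prop:pair}
\PART\ reduces to families $\Y$ that have $\{\{o,i\}\mid i\in[2k]\}$ as a face, given with its vector $w$, and a member $Z$ containing two items $e,e'\notin\{o\}\cup[2k]$.
\end{proposition}
\begin{proof}
On $o$ and $[2k]$, start from the costs and deviations of Proposition~\ref{prop:sun} with $K=\{o\}$. On the other items, start from $c_i=0$ and $d_i=1$. Take $M>\sum_i|c_i|$, add $Mw$ to $c$, and let $z:=M\min_Yw(Y)$. With these new costs, put
\[
B:=|z|+\sum_{i\ne e,e'}(|c_i|+d_i),\qquad D:=2B/\epsilon .
\]
Finally, redefine $d_e=d_{e'}=D$ and $c_e=c_{e'}=-D/6$. Set $q:=k+1$ and $\Gamma:=\Gamma_0+\frac13-\epsilon$. A member outside the face that avoids $e$ and $e'$ always costs more than $z$.

Suppose $s(I)=1$, query $I\cup\{o\}$, and consider a scenario of expense at most $\Gamma$. For $i\in I$, we have $\cost(\{o,i\})=z+d_i\ell_i(t_i,t_o)$. If all these costs exceed $z$, Lemma~\ref{lem:bal}(a) gives $t_o+t(I)>\Gamma_0$, hence $g<\frac13-\epsilon$. In that case $\cost(Z)-z\le(g-\frac13)D+B<0$. Thus $\Phi(I\cup\{o\})\le z$.

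In a no-instance, let $|Q|=k+1$ and $I:=Q\cap[2k]$. Put $t=\frac15$ on $Q\cap\{e,e'\}$, and complete the scenario as follows.

\smallskip
\noindent\textbf{(a) Case $o\in Q$.} Take $t_o=x$ and $(t_i)_{i\in I}$ from Lemma~\ref{lem:bal}(b), and $g=\frac13+\epsilon$. The expense is at most $\Gamma_0-\frac{k-|I|}4-2\epsilon+\frac{k-|I|}5+\frac13+\epsilon\le\Gamma$.

\smallskip
\noindent\textbf{(b) Case $o\notin Q$.} Take $g=\frac12$ and $t_i=\frac14+\epsilon$ for $i\in I$. The expense is at most $\frac12+(k+1)(\frac14+\epsilon)\le\Gamma$, because $(k+2)\epsilon\le\frac1{12}$.

\smallskip
In both cases $\frac13+\epsilon\le g\le1$. The difference $\cost(\{o,i\})-z$ equals $d_i\epsilon$ for $i\in I$, and it is at least $-\frac12+d_i/12>0$ for $i\notin I$. Now let $Y\in\Y$ meet $\{e,e'\}$. If $Y$ contains both items and neither is queried, spending $g$ on them makes them contribute $(g-\frac13)D\ge\epsilon D$. Otherwise, each item of $Y\cap\{e,e'\}$ can be made to contribute at least $(\frac15-\frac16)D\ge\epsilon D$. Hence $\cost(Y)-z\ge\epsilon D-B>0$, and $\Phi(Q)>z$.
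\end{proof}

In the last family, solutions are almost the whole ground set, and the reduction uses a different balance.

\begin{proposition}\label{prop:co}
\PART\ reduces to the family $\{E\setminus\{j\}\mid j\in E\}$ with $|E|=4k+2$.
\end{proposition}
\begin{proof}
Write $E=[2k]\cup P$ with $|P|=2k+2$. The items of $P$ have nominal cost $-1$ and deviation $1$. Let $F:=1/(2k+1)$ and, for $i\in[2k]$,
\[
u_i:=F/s_i\in[\tfrac14,\tfrac12],\qquad d_i:=\frac1{1-s_i},\qquad c_i:=u_i-d_i .
\]
Set $q:=k$, $\Gamma:=2k$ and $z:=u([2k])-|P|-kF$. For a queried $i\in[2k]$, let $y_i:=c_i+d_it_i$. Since $1-t_i=(1-s_i)(u_i-y_i)$, we have
\begin{equation}\label{eq:level}
y_i-t_i=u_i-1-F+s_iy_i .
\end{equation}

Suppose $s(I)=1$ and query $I$. An unqueried item $j$ that receives budget $\tau_j$ costs at most $u_j-1+\tau_j$ if $j\in[2k]$, and $\tau_j-1$ if $j\in P$. With $g\le2k-t(I)$ and~\eqref{eq:level}, we obtain
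\[
\cost(E\setminus\{j\})\le z+\sum_{i\in I}s_iy_i-y_j,\qquad\forall j\in I.
\]
This is at most $z$ when $j$ maximizes $y_j$ over $I$.

In a no-instance, let $|Q|=k$ and $I:=Q\cap[2k]$. Let $\eta=\pm\frac14$ have the sign of $s(I)-1$. As $c_i\le\eta\le u_i$, we can choose $t_i$ so that $y_i=\eta$ for all $i\in I$. Let $g:=2k-t(I)$. Use $g$ to deviate the items of $[2k]\setminus I$ fully, and spread the remainder $|I|-t(I)\le k$ over $P\setminus Q$, which has at least $k+2$ items. By~\eqref{eq:level}, the total cost of $E$ is then
\[
T=z+(k-|I|)F+\eta\, s(I)>z+\eta .
\]
Discarding an item of $I$ leaves $T-\eta>z$, and discarding an item of $P\cap Q$ leaves $T+1$. If an unqueried item $j$ is discarded, the adversary moves its budget to $P\setminus(Q\cup\{j\})$, which can absorb $k+1$ units in total. This leaves $T+1-u_j$ if $j\in[2k]$, and $T+1$ if $j\in P$. All these values exceed $z$, so $\Phi(Q)>z$.
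\end{proof}

\begin{corollary}
With $\QS$ and $c\ge0$, \DDID\ is NP-complete for spanning trees in a cycle, and for shortest paths in a graph made of parallel paths of length two.
\end{corollary}
\begin{proof}
Apply Propositions~\ref{prop:co} and~\ref{prop:tri}. In each problem all solutions have the same size, so a constant can be added to all nominal costs.
\end{proof}

Proposition~\ref{prop:pair} also recovers the hardness of 2-selection~\cite{CGOP}. It suffices to take $2k+3$ items, $Z=\{e,e'\}$, $w_o=-1$, $w_e=w_{e'}=1$, and $w_i=0$ for $i\in[2k]$.

\section{Classification of sparse minor-closed classes}\label{sec:class}

Fix a sparse minor-closed class $\C$. We first find a pattern of members that recurs in $\C$. We then eliminate the other members, which could spoil the reductions, by a procedure that runs in polynomial time.

\subsection{Unavoidable patterns}

Consider a ground set made of a core $K$ and blocks $B_1,\dots,B_m$. Each block is a single item $i$, except in (P6), where $B_i=\{a_i,b_i\}$. A family on this ground set \emph{displays} a pattern if it contains the listed sets for all $i\in[m]$, possibly among other members.
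\begin{center}
\begin{tabular}{lll}
 & core $K$ & members\\ \hline
(P1) & $\{o\}$ & $\{o,i\}$\\
(P2) & $\{o,o'\}$ & $\{o,o',i\}$\\
(P3) & $\emptyset$ & $[m]\setminus\{i\}$\\
(P4) & $\emptyset$ & $[i]$\\
(P5) & $\{o,e,e'\}$ & $\{o,i\}$, and some set containing $e$ and $e'$\\
(P6) & $\emptyset$ & $\{a_i,b_i\}$
\end{tabular}
\end{center}
The class $\C$ \emph{exhibits} a pattern if, for every $m$, one of its families displays it with $m$ blocks. Forgetting a block preserves each pattern, so infinitely many $m$ suffice.

We use the theorem of Balogh and Bollob\'as~\cite{BB} in the following form. For every $m$, any family with sufficiently many members has members $Y_1,\dots,Y_m$ and items $x_1,\dots,x_m$ such that the set $\{j\mid x_j\in Y_i\}$ equals $\{i\}$ for all $i$, or $[m]\setminus\{i\}$ for all $i$, or $[i]$ for all $i$.

\begin{lemma}\label{lem:pattern}
If $\beta$ is unbounded on the stars of $\C$, then $\C$ exhibits \textup{(P1)}. If $\beta$ is unbounded on the other families of $\C$, then $\C$ exhibits one of \textup{(P2)--(P6)}.
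\end{lemma}
\begin{proof}
Each pattern below is obtained by forgetting all the items that it does not mention. The first claim is then immediate.

For the second, take a non-star $\Y\in\C$ with $\beta(\Y)$ large, and apply the above theorem to its members with at least two items. The last two outcomes give (P3) and (P4). In the first outcome, choose $y_i\in Y_i\setminus\{x_i\}$, and note that no $y_i$ is one of the $x_j$. Color each pair $i<j$ according to whether $y_i\in Y_j$ and whether $y_j\in Y_i$. By Ramsey's theorem, we can keep many indices on which the color is constant. If both answers are negative, the pairs $\{x_i,y_i\}$ give (P6).

Otherwise the item $y_i$ of the first or the last kept index lies in all kept members. Call it $o$. Since $\Y$ is not a star, some member contains two items $e,e'$ other than $o$. Discard the indices with $x_i\in\{e,e'\}$. If at least a third of the remaining $Y_i$ contain $e$, or at least a third contain $e'$, we get (P2). If not, at least a third contain neither, and we get (P5). As $\beta(\Y)$ grows, one of the five patterns occurs for infinitely many $m$.
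\end{proof}

\subsection{Construction of the hard families}

We encode a set $Y$ by $Y\cap K$ and the word $(Y\cap B_1)\cdots(Y\cap B_m)$, whose letters are subsets of a block. We write $0$ for the empty letter and $1$ for the full one. A \emph{subword} is obtained by deleting letters, not necessarily consecutive ones. The next lemma is a standard Ramsey and compactness argument.

\begin{lemma}\label{lem:hom}
If $\C$ exhibits a pattern, there are families $\Y^1,\Y^2,\ldots\in\C$ with the following properties.
\begin{enumerate}
\item[\textup{(a)}] $\Y^m$ displays the pattern with $m$ blocks.
\item[\textup{(b)}] For each $T\subseteq K$, let $L_T$ be the set of words of the members $Y$ of $\Y^1,\Y^2,\dots$ with $Y\cap K=T$. Then $L_T$ is closed under taking non-empty subwords.
\item[\textup{(c)}] $\Y^m$ can be listed in time polynomial in $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given a family displaying the pattern and $j$ of its blocks, forget the other blocks and renumber the kept ones in order. Call the family \emph{homogeneous} if, for each $j$, the result does not depend on the choice of the $j$ blocks. For each $j$ there are finitely many possible results. Applying Ramsey's theorem for $j=1,\dots,m$ to a family with enough blocks shows that $\C$ contains a homogeneous family displaying the pattern with $m$ blocks.

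There are finitely many such families for each $m$, and forgetting the last block of one of them gives another. By K\H{o}nig's lemma, there is an infinite sequence of them in which forgetting the last block of $\Y^{m+1}$ gives $\Y^m$. By homogeneity, forgetting any other block does too. This proves (a) and (b).

Higman's lemma~\cite{Hig} states that a subword-closed set of words over a finite alphabet is defined by finitely many excluded subwords. These depend only on the chosen sequence, so membership in $L_T$ can be tested in polynomial time. We list the words of $L_T$ by increasing length, appending one letter at a time. As $\C$ is sparse, each length has polynomially many words. This proves (c).
\end{proof}

\begin{proposition}\label{prop:extract}
If $\C$ exhibits \textup{(P1)}, then \DDID\ on $\C$ is NP-hard for $\QO$. If $\C$ exhibits one of \textup{(P2)--(P6)}, it is NP-hard for $\QS$.
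\end{proposition}
\begin{proof}
Take the sequence of Lemma~\ref{lem:hom} for the pattern under consideration. Let $\Y(r,M)$ denote $\Y^{r+(r+1)M}$, in which $r$ \emph{marked} blocks are preceded, separated and followed by \emph{runs} of $M$ unmarked blocks. Below, $M$ and $a$ are constants. For any given $m$, we construct in time polynomial in $m$ a family of $\C$ such that a proposition of Section~\ref{sec:hard} applies to it or to an explicit face of it. By Lemma~\ref{lem:lift}, this suffices.

\medskip
\noindent\textbf{(a) Patterns (P1) and (P2).} By sparsity, $L_K$ omits some binary word. It therefore omits $0^M(10^M)^a$ whenever $a$ and $M$ are large. For $a=1$, this word lies in $L_K$ for every $M$. Let $a\ge1$ be the largest integer with that property, and fix $M$ with $0^M(10^M)^{a+1}\notin L_K$.

In $\Y(m+a-1,M)$, require $K$ and forbid the unmarked items. Each remaining member has at most $a$ marked items, and every set of $a$ marked items occurs. Require the first $a-1$ marked items, then forget them and the unmarked items. The members of maximum size form a face, and they are exactly the $m$ sets $K\cup\{i\}$. Proposition~\ref{prop:sun} applies.

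\medskip
\noindent\textbf{(b) Pattern (P3).} Repeat (a) with $K=\emptyset$, exchanging $0$ with $1$ and requiring with forbidding. The members of minimum size are exactly the sets $[m]\setminus\{i\}$, and Proposition~\ref{prop:co} applies. From now on, we may assume that $\C$ exhibits neither (P2) nor (P3).

\medskip
\noindent\textbf{(c) Pattern (P4).} If $110^M10^M\in L_\emptyset$ for all $M$, then $\Y^{m+2}$ displays (P2) for all $m$, with its first two items as the core. If $1^M01^M\in L_\emptyset$ for all $M$, then $\C$ exhibits (P3). We can thus fix $M$ such that neither word is in $L_\emptyset$.

In $\Y(2m,2M)$, require the first run and forbid the last run. Suppose that a remaining member misses a marked item and contains a later one. A run between these two items contains $M$ zeros or $M$ ones. The word of the member then has the subword $110^M10^M$ or $1^M01^M$, a contradiction. Forgetting the unmarked items therefore leaves only initial segments of $[2m]$, and all of them occur by (P4). The vector $(0,-1,1,-1,\dots,1,-1)$ exposes the non-empty segments of even length. These form a triangular family, and Proposition~\ref{prop:tri} applies.

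\medskip
\noindent\textbf{(d) Pattern (P5).} Fix $M$ with $0^M10^M10^M\notin L_{\{o\}}$. It exists, since otherwise forgetting $e$ and $e'$ in $\Y^{m+1}$ would display (P2) with core $\{o,1\}$ for all $m$. In $\Y(m,M)$, consider the members that contain $o$ and avoid $e$, $e'$ and the unmarked blocks. They are the sets $\{o,i\}$ with $i$ marked, and possibly $\{o\}$. Give weight $-1$ to the marked items, $-(m+1)$ to $o$, and $m+1$ to all other items. This exposes the sets $\{o,i\}$ with $i$ marked. Some member of $\Y(m,M)$ contains $e$ and $e'$, so Proposition~\ref{prop:pair} applies to $\Y(m,M)$. We may now assume that $\C$ does not exhibit (P5) either.

\medskip
\noindent\textbf{(e) Pattern (P6).} Suppose that non-empty letters $\alpha,\alpha'$ satisfy $0^M\alpha0^M\alpha'0^M\in L_\emptyset$ for all $M$. In $\Y^{m+2}$, keep the first block as $\{e,e'\}$, an item of $\alpha$ in the second block as $o$, and an item of $\alpha'$ in each later block. Forget the other items. The words $0\alpha0^{i-1}\alpha'0^{m-i}$ and the member $B_1$ show that (P5) is displayed for all $m$, a contradiction.

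Hence some $M$ excludes these words for all nine pairs $(\alpha,\alpha')$. In $\Y(m,M)$, forbid and forget the unmarked blocks. Every member now lies inside one block, so the members of maximum size are the $m$ blocks themselves. Proposition~\ref{prop:tri} applies.
\end{proof}

\subsection{The trichotomy}

\begin{theorem}\label{thm:main}
Let $\C$ be a sparse minor-closed class, and consider \DDID\ restricted to $\Y\in\C$.
\begin{enumerate}
\item[\textup{i.}] If $\beta$ is bounded on $\C$, the problem is polynomial for every easy-to-optimize $\Q$.
\item[\textup{ii.}] If $\beta$ is unbounded on $\C$ but bounded on its non-stars, the problem is polynomial for $\QS$ and NP-complete for $\QO$.
\item[\textup{iii.}] If $\beta$ is unbounded on the non-stars of $\C$, the problem is NP-complete for $\QS$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part i is Theorem~\ref{thm:few}. In part ii, we test whether $\Y$ is a star and apply Theorem~\ref{thm:star} or Theorem~\ref{thm:few} accordingly. Both hardness claims follow from Lemma~\ref{lem:pattern} and Proposition~\ref{prop:extract}. Membership in NP was shown in Section~\ref{sec:prelim}.
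\end{proof}

All three cases occur, as witnessed by the families of sets with at most one item, the stars, and the families of sets with at most two items. Our reductions use large numbers, so they prove NP-hardness in the ordinary sense only. Through Lemma~\ref{lem:lift} they also apply to exponentially large families, but the theorem itself does not extend to these.

\begin{remark}
Consider the minor-closed class in which each item is required, forbidden or free, with no other constraint, and let a family be given by these three lists. Here $\beta$ is unbounded on non-stars, yet \DDID\ is polynomial for every easy-to-optimize $\Q$. To see this, let $\rho_i(y)$ be $y$, $0$ or $\min(y,0)$ according to the type of $i$, and let $\Theta:=\{0,d_1,\dots,d_n\}$. Dualizing the last stage as in~\cite{BS} gives
\[
\min_{Y\in\Y}\cost(Y)=\sum_{i\in Q}\rho_i(c_i+d_it_i)+\min_{\theta\in\Theta}\Big\{\theta g+\sum_{j\notin Q}\rho_j\big(c_j+\pp{d_j-\theta}\big)\Big\}.
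\]
This function of $(t,g)$ is concave and polyhedral. Dualizing the bound on the expense shows that $\Phi(Q)$ is the minimum of
\[
\Gamma\pi+\sum_{i\in Q}\max_{0\le t_i\le1}\big(\rho_i(c_i+d_it_i)-\pi t_i\big)+\sum_{j\notin Q}\sum_{\theta\in\Theta}p_\theta\,\rho_j\big(c_j+\pp{d_j-\theta}\big)
\]
over $\pi\ge0$ and the probability vectors $p$ with $\sum_\theta p_\theta\theta\le\pi$. The expression is affine in $(\pi,p)$ between the hyperplanes $\pi=d_i$. The resulting cells have $O(n^3)$ vertices in total, none of which depends on $Q$, and we conclude as in Theorem~\ref{thm:few}. We leave open the classification of minor-closed classes that are not sparse.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BB} J.~Balogh and B.~Bollob\'as. Unavoidable traces of set systems. \emph{Combinatorica}, 25:633--643, 2005.
\bibitem{BS} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98:49--71, 2003.
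\bibitem{CGOP} X.~Chen, S.~German, J.~Omer, and M.~Poss. Robust decision-dependent information discovery is harder than robust optimization. arXiv:2611.32110, 2026.
\bibitem{CGP} X.~Chen, M.~Goerigk, and M.~Poss. The robust selection problem with information discovery. arXiv:2501.02510, 2025.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{GHW} M.~Goerigk, D.~Henke, and L.~Wulf. The complexity landscape of two-stage robust selection problems with budgeted uncertainty. arXiv:2602.16465, 2026.
\bibitem{Hig} G.~Higman. Ordering by divisibility in abstract algebras. \emph{Proceedings of the London Mathematical Society (3)}, 2:326--336, 1952.
\bibitem{OPR} J.~Omer, M.~Poss, and M.~Rougier. Combinatorial robust optimization with decision-dependent information discovery and polyhedral uncertainty. \emph{Open Journal of Mathematical Optimization}, 5, article 5, 2024.
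\bibitem{PGDT} R.~Paradiso, A.~Georghiou, S.~Dabia, and D.~T\"onissen. Exact and approximate schemes for robust optimization problems with decision dependent information discovery. arXiv:2208.04115, 2022.
\bibitem{PKGH} M.~Poss, J.~Kurtz, M.~Goerigk, and D.~Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.
\bibitem{Sch} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proceedings of the 10th ACM Symposium on Theory of Computing}, pages 216--226, 1978.
\bibitem{VGY} P.~Vayanos, A.~Georghiou, and H.~Yu. Robust optimization with decision-dependent information discovery. arXiv:2004.08490, 2020.
\end{thebibliography}

\end{document}
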